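# On Classes of Convex Functions Closed under the Main Operations

Claude

*Autonomous unpublished manuscript*

The evenly convex functions lie strictly between the lower semicontinuous convex functions and all convex functions, and they have a calculus of their own. We ask which other classes do. We consider classes of convex functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$, with $n$ arbitrary, which contain the affine functions, contain a function exactly when they contain the indicator of its epigraph, and are closed under arbitrary suprema, affine substitutions and truncated perspectives. We prove that exactly nine of these classes are also closed under monotone composition $h(x,f(x))$, and we describe all nine. The evenly convex functions are not among them. If composition is not required, they form the least class other than that of the lower semicontinuous convex functions, and there are exactly $2^{\mathfrak c}$ classes between them and their closure under composition.

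*Keywords:* Evenly convex function, lsc convex function, composition rule, face, lexicographical separation

*2020 Mathematics Subject Classification:* 26B25, 52A20, 52A41, 90C25

## Introduction

A class of convex functions is useful in optimization to the extent that it survives the operations with which models are built. The standard examples are the class of all convex functions and that of the lower semicontinuous (lsc) ones. Rodríguez and Vicente-Pérez [13] placed a third class between them. It consists of the functions whose epigraphs are evenly convex in the sense of Fenchel [4], that is, intersections of open halfspaces. They proved that a proper function is evenly convex exactly when it is convex and lsc on the evenly convex hull of its domain. They also showed that even convexity is preserved by positive multiples, suprema and sums of proper functions. It is natural to ask how many classes of this kind exist, and what distinguishes even convexity among them.

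We study this question for classes which, like these three, are determined by a property of the epigraph. The operations are those of the usual list [2, Section 3.2], except for partial minimization, which already fails to preserve lower semicontinuity. We call a class *stable* if it contains the affine functions and is closed under suprema, affine substitutions and truncated perspectives. We call it *fully stable* if it is also closed under monotone composition, the rule on which disciplined convex programming rests [5]. Definition 2.1 gives the precise conditions.

Our main result, Theorem 4.5, is that there are exactly nine fully stable classes, ordered as follows:
$$\mathcal C_1\subset\mathcal C_2\subset\mathcal C_3\subset\mathcal C_4\subset\begin{matrix}\mathcal C_5\\ \mathcal C_6\end{matrix}\subset\mathcal C_7\subset\mathcal C_8\subset\mathcal C_9. \tag{1}$$
Here $\mathcal C_1$ consists of the lsc convex functions, $\mathcal C_9$ consists of all convex functions, and $\mathcal C_5$ and $\mathcal C_6$ are incomparable. Although the number of variables is unrestricted, membership in each class is decided on planes. On the real line, the nine classes reduce to the three considered in [13]. In higher dimensions even convexity is not preserved by composition, but it is still distinguished: it gives the least stable class other than $\mathcal C_1$. Composition is essential for finiteness, since $2^{\mathfrak c}$ stable classes, all closed under the operations of [13], lie between the evenly convex functions and $\mathcal C_2$.

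The closest earlier work that we know of concerns particular classes. Fenchel observed that evenly convex sets have the segment property which defines $\mathcal C_2$ [4, statement 3.5]. Klee, Maluta and Zanco [8] studied their sections and projections, and the monograph [3] surveys the later theory. Martínez-Legaz and Vicente-Pérez [10] graded convex sets by the number of rows needed to separate them lexicographically from outside points, thus interpolating between closed, evenly convex and arbitrary convex sets. We are not aware of an earlier classification of all the classes closed under a given list of operations of convex analysis. The model for such a statement is Post's classification of the classes of Boolean functions closed under composition [11].

Section 1 collects the geometric tools. Stable classes are introduced in Section 2, where the minimality of even convexity is proved. In Section 3 we define the nine classes and show that they are fully stable, and in Section 4 we show that there are no others. Section 5 treats the situation without composition.

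## 1. Preliminaries: Faces and lexicographical separation

We write $\operatorname{cl}X$, $\operatorname{int}X$, $\operatorname{rint}X$, $\operatorname{aff}X$ and $\operatorname{conv}X$ for the closure, interior, relative interior, affine hull and convex hull of $X\subset\mathbb R^n$. The indicator $\delta_X$ is $0$ on $X$ and $+\infty$ elsewhere. The recession cone of a non-empty convex set $K$ is $O^+K$, and its lineality space is $\operatorname{lin}K=O^+K\cap(-O^+K)$. If $K$ is closed, the direction of any line in $K$ belongs to $\operatorname{lin}K$ [12, Theorem 8.3]. The cardinality of $\mathbb R$ is denoted by $\mathfrak c$.

Convex functions take their values in $\mathbb R\cup\{+\infty\}$, so each of them is either proper or identically $+\infty$. The lsc hull $\bar f$ of $f$ is given by $\operatorname{epi}\bar f=\operatorname{cl}(\operatorname{epi}f)$. If $f$ is proper and convex, then so is $\bar f$, and the two agree on $\operatorname{rint}(\operatorname{dom}f)$ [12, Theorem 7.4].

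A *face* of a convex set $K$ is a convex subset $F$ that contains every segment of $K$ whose relative interior it meets. A face satisfies $F=K\cap\operatorname{aff}F$ and $F+\operatorname{lin}K=F$. Each point of $K$ lies in the relative interior of exactly one face [12, Theorem 18.2].

The first tool is the lexicographical separation theorem. It is obtained by separating $x$ from $C$ with a hyperplane through $x$ and repeating the argument inside that hyperplane.

**Proposition 1.1 ([6, 7, 9]).** *Let $C\subset\mathbb R^n$ be convex and $x\notin C$. There are affine functions $\ell_1,\dots,\ell_m$ vanishing at $x$ such that, for every $y\in C$, the vector $(\ell_1(y),\dots,\ell_m(y))$ is non-zero and its first non-zero coordinate is negative.*

**Lemma 1.2.** *Let $K\subset\mathbb R^n$ be non-empty, closed and convex, and let $L=\operatorname{lin}K$.*

(*i*) *There is an affine function $q$ such that $q\ge1+\operatorname{dist}(\cdot,L)$ on $K$.*

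(*ii*) *Let $D\subset K$ be non-empty, closed and convex, and suppose that $M=L\cap O^+D$ is a linear subspace. If the affine function $\ell$ is invariant under translations by $M$, then $\ell/q$ is bounded on $D$.*

**Proof.** (*i*) The set $K_0=K\cap L^\perp$ contains no line, so there is $p\in L^\perp$ with $\langle p,d\rangle\ge2\|d\|$ for all $d\in O^+K_0$. The function $\|y\|-\langle p,y\rangle$ is bounded above on $K_0$. Otherwise, normalizing an unbounded sequence would give a unit vector $d\in O^+K_0$ with $\langle p,d\rangle\le1$. Since $K=K_0+L$, we can take $q=\langle p,\cdot\rangle+c$ with $c$ large.

(*ii*) We have $D=(D\cap M^\perp)+M$, and $\ell$ and $\operatorname{dist}(\cdot,L)$ are invariant under $M$. If the assertion fails, there are therefore $y_j\in D\cap M^\perp$ with $|\ell(y_j)|/(1+\operatorname{dist}(y_j,L))\to+\infty$. Then $\|y_j\|\to+\infty$ and $\operatorname{dist}(y_j,L)/\|y_j\|\to0$. Any cluster point of $y_j/\|y_j\|$ is a unit vector in $O^+D\cap L\cap M^\perp=\{0_n\}$, which is impossible. □

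The next lemma detects any face, exposed or not, by means of a convex function. It adapts to unbounded sets a familiar fact of Choquet theory: a continuous function on a compact convex set agrees with its convex envelope at the extreme points (see [1, Section I.4]).

**Lemma 1.3.** *Let $F$ be a non-empty face of a closed convex set $K\subset\mathbb R^n$. There is a lsc convex function $g$ with $\operatorname{dom}g=K$ such that $g=0$ on $F$ and $g\le-\operatorname{dist}(\cdot,F)$ on $K$.*

**Proof.** Both $K$ and $F$ are invariant under $\operatorname{lin}K$, so we may assume that $\operatorname{lin}K=\{0_n\}$. By Lemma 1.2, there is an affine $q$ with $\|\cdot\|\le q$ on $K$. Define $g$ by
$$\operatorname{epi}g=\operatorname{cl}\operatorname{conv}\{(y,t)\mid y\in K,\ t\ge-\operatorname{dist}(y,F)\}.$$
Fix $x\in F$. Since $g\ge-q-\|x\|$, the function $g$ is proper, and it only remains to prove that $g(x)\ge0$.

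By Carathéodory's theorem, there are convex combinations $\sum_{i=1}^{n+2}\lambda_i^jy_i^j$ of points of $K$ which converge to $x$ as $j\to\infty$ and satisfy
$$g(x)\ge-\liminf_j\sum_i\lambda_i^j\operatorname{dist}(y_i^j,F). \tag{2}$$
The vectors $v_i^j=\lambda_i^j(y_i^j-x)$ are bounded, because $\sum_i\lambda_i^j\|y_i^j\|\le q(\sum_i\lambda_i^jy_i^j)$. Passing to a subsequence, let $\lambda_i^j\to\lambda_i$ and $v_i^j\to v_i$, so that $\sum_iv_i=0_n$. The points $x+v_i^j$ and $x+\sum_{l\ne i}v_l^j$ lie in $K$. Hence $x\pm v_i\in K$, and so $x\pm v_i\in F$.

If $\lambda_i>0$, then $y_i^j\to x+v_i/\lambda_i\in K\cap\operatorname{aff}F=F$. If $\lambda_i=0$, then $v_i\in O^+K$ by [12, Theorem 8.2]. In this case $x+\mu v_i\in F$ for all $\mu\ge0$, which gives $\lambda_i^j\operatorname{dist}(y_i^j,F)\le\|v_i^j-v_i\|$. Thus every term of the sum in (2) tends to $0$. □

## 2. Stable classes

A class may contain functions of any finite number of variables.

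**Definition 2.1.** A class $\mathcal F$ of convex functions is *stable* if the following conditions hold:

(F1) $\mathcal F$ contains the affine functions, and a convex function $f$ belongs to $\mathcal F$ if and only if $\delta_{\operatorname{epi}f}$ does;

(F2) the supremum of any non-empty family of members of $\mathcal F$ on the same space belongs to $\mathcal F$;

(F3) $f\circ A\in\mathcal F$ whenever $f\in\mathcal F$ and $A$ is an affine map;

(F4) if $f\in\mathcal F$, then $\mathcal F$ contains the *truncated perspective* of $f$, whose value at $(x,t)$ is $tf(x/t)$ for $t\ge1$ and $+\infty$ for $t<1$.

It is *fully stable* if, in addition,

(F5) for all $f\in\mathcal F$ on $\mathbb R^n$ and all $h\in\mathcal F$ on $\mathbb R^n\times\mathbb R$ with $h$ non-decreasing in its last variable, the function $h[f](x):=h(x,f(x))$ belongs to $\mathcal F$. Here $h(x,+\infty):=\sup_th(x,t)$.

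The truncation in (F4) and the convention in (F5) ensure that these operations preserve lower semicontinuity. Condition (F5) covers positive multiples, with $h(x,t)=\alpha t$, and sums, with $h(x,t)=g(x)+t$. By iteration, it also covers compositions with several inner functions.

It is convenient to pass from functions to sets. For affine maps $A:\mathbb R^n\to\mathbb R^m$ and $q:\mathbb R^n\to\mathbb R$, and for $C\subset\mathbb R^m$, put
$$(A/q)^{-1}(C):=\{x\mid q(x)\ge1,\ A(x)/q(x)\in C\}.$$
Taking $q\equiv1$ gives the affine preimages. We call $H\subset\mathbb R^n\times\mathbb R$ *descending* if $(x,t)\in H$ and $t'\le t$ imply $(x,t')\in H$. For such a set, put
$$H[f]:=\{x\mid(x,t)\in H\text{ for every real }t\le f(x)\}.$$
Consider the following conditions on a class $\mathcal C$ of convex sets:

(S1) $\mathcal C$ contains the closed convex sets and is closed under arbitrary intersections;

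(S2) $(A/q)^{-1}(C)\in\mathcal C$ for all $C\in\mathcal C$ and all affine $A$ and $q$;

(S3) $H[f]\in\mathcal C$ whenever $H\in\mathcal C$ is descending and $\operatorname{epi}f\in\mathcal C$.

**Proposition 2.2.** *The formulas $\mathcal C=\{C\mid\delta_C\in\mathcal F\}$ and $\mathcal F=\{f\mid\operatorname{epi}f\in\mathcal C\}$ define a bijection between the stable classes and the classes of convex sets satisfying* (S1) *and* (S2). *Under this bijection,* (F5) *is equivalent to* (S3).

**Proof.** Let $\mathcal F$ be stable. Applying (F1) to the zero function on $\mathbb R$ shows that $\mathcal C$ contains a closed halfplane, and then (F2) and (F3) give (S1). Composing the truncated perspective of $\delta_C$ with $(A,q)$ gives (S2). By (F1), $\mathcal F$ is recovered from $\mathcal C$ by the second formula.

Conversely, let $\mathcal C$ satisfy (S1) and (S2). Then $C\in\mathcal C$ if and only if $\operatorname{epi}\delta_C=C\times[0,+\infty[$ belongs to $\mathcal C$, which gives the first formula and (F1). On epigraphs, the operations in (F2)–(F4) are instances of (S1) and (S2).

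Finally, $\delta_H[f]=\delta_{H[f]}$, while $\operatorname{epi}h[f]=\tilde H[\tilde f]$ for $\tilde H=\{((x,w),t)\mid h(x,t)\le w\}$ and $\tilde f(x,w)=f(x)$. □

From now on we identify $\mathcal F$ with $\mathcal C$, so that $f\in\mathcal C$ means $\operatorname{epi}f\in\mathcal C$. We denote the class of closed convex sets by $\mathcal C_1$ and that of evenly convex sets by $\mathcal E$.

**Example 2.3.** The class $\mathcal E$ is stable, since the preimage of $\{z\mid\langle a,z\rangle<b\}$ under $A/q$ is defined by the affine inequalities $q\ge1$ and $\langle a,A\rangle<bq$. It is not fully stable. Following the example at the end of [13, Section 2], let $f(x)=-\sqrt{1-x_1^2}-x_2$ for $|x_1|\le1$, and $f(x)=+\infty$ otherwise. This function is lsc and convex. For the open halfspace $H=\{(x,t)\mid t<0\}$, the set $H[f]=\{f<0\}$ contains $(1,1)$ but not $(1,0)$. The only line supporting its closure at $(1,0)$ is $x_1=1$, so $H[f]$ is not evenly convex.

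We shall examine a convex set $C$ along lines $\gamma(r)=x+rd$, with $d\ne0_n$. The *trace* of $C$ on $\gamma$ is the pair of intervals $(J,I)$ given by
$$J=\gamma^{-1}(\operatorname{cl}C),\qquad I=\gamma^{-1}(C).$$
To any intervals $I\subset J$ we associate the planar convex set
$$S(J,I):=\{(t,r)\mid t<0,\ r\in J\}\cup\{(0,r)\mid r\in I\}.$$

**Lemma 2.4.** *Let $\mathcal C$ be stable, and let $(J,I)$ be a trace of some $C\in\mathcal C$, with $J\neq\emptyset$. Then $S(J,I)$ and $S(J,\operatorname{cl}I)$ belong to $\mathcal C$.*

**Proof.** Take $w\in\operatorname{rint}C$, and put $A(t,r)=\gamma(r)-tw$ and $q(t,r)=1-t$. For $r\in J$ and $t<0$, the point $A(t,r)/q(t,r)$ lies in $\operatorname{rint}C$ by [12, Theorem 6.1]. Hence
$$S(J,I)=(\mathbb R\times J)\cap(A/q)^{-1}(C)\in\mathcal C.$$
If $I\ne\emptyset$ and $m\in\operatorname{rint}I$, then
$$S(J,\operatorname{cl}I)=(\mathbb R\times J)\cap\bigcap_{0<\lambda<1}\{(t,r)\mid(t,m+\lambda(r-m))\in S(J,I)\}\in\mathcal C.\qquad\square$$

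**Theorem 2.5.** *Every stable class other than $\mathcal C_1$ contains $\mathcal E$.*

**Proof.** Let $C$ be a non-closed member of the class. Choose a line with $\gamma(0)\in(\operatorname{cl}C)\setminus C$, and let $(J,I)$ be the trace of $C$ on it. Every open halfspace $\{\ell<0\}$ is the preimage of $S(J,I)$ under the affine map $x\mapsto(\ell(x),0)$. The result follows from Lemma 2.4 and (S1). □

Condition (F4) cannot be omitted here. The intersections of closed convex sets and open slabs of finite width form a class closed under intersections and affine preimages, and this class does not contain $]0,+\infty[$.

## 3. Nine classes of convex functions

Let $\mathcal C_9$ be the class of all convex sets. For $2\le k\le8$, let $\mathcal C_k$ be the class of convex sets all of whose traces satisfy
$$P_k(J,I)\ \Longrightarrow\ \operatorname{int}J\subset I, \tag{3}$$
where $P_k$ is the condition given in the following table. The last column defines planar sets $S_k$, which will turn out to be generators.

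| $k$ | $P_k(J,I)$ | $S_k$ |
|---|---|---|
| 2 | $I\ne\emptyset$ | $S(\mathbb R,\emptyset)$ |
| 3 | $I\cap\operatorname{int}J\ne\emptyset$ | $S([0,1],\{0\})$ |
| 4 | $P_5$ or $P_6$ | $S([-1,1],\{0\})$ |
| 5 | $I$ has more than one point | $S(\mathbb R,\{0\})$ |
| 6 | $J=\mathbb R$ and $I\ne\emptyset$ | $S([-1,1],[-1,0])$ |
| 7 | $J=\mathbb R$ and $I$ has more than one point | |
| 8 | $J=\mathbb R$ and $I$ is unbounded | $S(\mathbb R,[-1,0])$ |
| 9 | | $S(\mathbb R,]-\infty,0])$ |

Each $P_k$ makes sense for arbitrary intervals $I\subset J$, and it is *monotone*: it remains true when $I$ and $J$ are enlarged. We have $\mathcal C_4=\mathcal C_5\cap\mathcal C_6$. A non-empty convex set $C$ belongs to $\mathcal C_6$ exactly when $C+\operatorname{lin}(\operatorname{cl}C)=C$.

**Proposition 3.1.** *All the inclusions in* (1) *hold and are strict, and $\mathcal C_5$ and $\mathcal C_6$ are incomparable.*

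**Proof.** The inclusions follow from the implications between the conditions $P_k$. For $J$ closed, the trace of $S(J,I)$ on the axis $t=0$ is $(J,I)$, and its traces on all other lines satisfy the conclusion of (3). Consequently,
$$S_2\in\mathcal C_2\setminus\mathcal C_1,\quad S_3\in\mathcal C_3\setminus\mathcal C_2,\quad S_4\in\mathcal C_4\setminus\mathcal C_3,$$
$$S_5\in\mathcal C_5\setminus\mathcal C_6,\quad S_6\in\mathcal C_6\setminus\mathcal C_5,\quad S_8\in\mathcal C_8\setminus\mathcal C_7,\quad S_9\notin\mathcal C_8.\qquad\square$$

We next describe the functions in these classes. The smaller classes are characterized by lower semicontinuity on certain sets, as even convexity is in [13, Theorem 2.9]. The larger ones only restrict the behaviour of $f$ in the directions in which $\bar f$ is affine.

**Proposition 3.2.** *Let $f$ be a proper convex function on $\mathbb R^n$.*

(*i*) *For $k\in\{2,3,5\}$, $f\in\mathcal C_k$ if and only if $f$ is lsc on $\operatorname{dom}f$ and also on $\gamma(\operatorname{int}J)$ for every line $\gamma$ such that $J=\gamma^{-1}(\operatorname{dom}\bar f)$ and $I=\gamma^{-1}(\operatorname{dom}f)$ satisfy $P_k$.*

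(*ii*) *For $k\in\{6,7,8\}$, $f\in\mathcal C_k$ if and only if the following holds. Whenever $d\ne0_n$ and $r\mapsto f(x_0+rd)$ is finite and affine with slope $\sigma$ for some $x_0$, each function $\psi_x(r)=f(x+rd)-\sigma r$, $x\in\mathbb R^n$, is*

- *constant (possibly $+\infty$), if $k=6$;*
- *constant or finite at only one point, if $k=7$;*
- *constant or such that $\psi_x(r)\to+\infty$ as $|r|\to\infty$, if $k=8$.*

**Proof.** (*i*) Let $f\in\mathcal C_k\subset\mathcal C_5$. The trace of $\operatorname{epi}f$ on the vertical line over $x\in\operatorname{dom}f$ is $([\bar f(x),+\infty[,[f(x),+\infty[)$, so $f(x)=\bar f(x)$.

Now suppose that $P_k(J,I)$ holds and $r\in\operatorname{int}J$. The trace of $\operatorname{epi}f$ on the horizontal line $(\gamma(\cdot),c)$ is $(J_c,J_c\cap I)$, where $J_c=\{\bar f\circ\gamma\le c\}$. By convexity, every compact subinterval of $J$ lies in some $J_c$. For large $c$ we therefore have $r\in\operatorname{int}J_c$ and $P_k(J_c,J_c\cap I)$. Hence $r\in I$, and $f$ is lsc at $\gamma(r)$.

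Conversely, assume the stated conditions. Since $f=\bar f$ on $\operatorname{dom}f$, the traces on vertical lines satisfy (3). The trace on a non-vertical line lying over $\gamma$ has the form $(J',J'\cap I)$ with $J'\subset J$. If it satisfies $P_k$, so does $(J,I)$. Then $f=\bar f<+\infty$ on $\gamma(\operatorname{int}J)$, and so $\operatorname{int}J'\subset I$.

(*ii*) The pairs $(d,\sigma)$ in the statement are exactly the non-zero vectors of $\operatorname{lin}(\operatorname{epi}\bar f)$, as one sees by taking $x_0\in\operatorname{rint}(\operatorname{dom}f)$. The traces of $\operatorname{epi}f$ with $J=\mathbb R$ and $I\ne\emptyset$ are thus those in which $I$ is a non-empty sublevel set of some $\psi_x$. A convex function on $\mathbb R$ which is bounded above is constant. So (3) says that the sublevel sets of every non-constant $\psi_x$ are empty ($k=6$), have at most one point ($k=7$), or are bounded ($k=8$). These are the stated conditions. □

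**Theorem 3.3.** *The classes $\mathcal C_1,\dots,\mathcal C_9$ are fully stable.*

**Proof.** Conditions (S1) and (S2) are standard for $k=1$ and $k=9$. Let $2\le k\le8$.

*Intersections.* Let $C=\bigcap_iC_i$ with $C_i\in\mathcal C_k$. On a given line, the traces satisfy $I=\bigcap_iI_i$ and $J\subset\bigcap_iJ_i$. If $P_k(J,I)$ holds, then so does each $P_k(J_i,I_i)$. Hence $\operatorname{int}J\subset I_i$ for all $i$.

*Preimages.* Let $C\in\mathcal C_k$, and let $(J,I)$ be the trace of $(A/q)^{-1}(C)$ on $\gamma$. Suppose that $P_k(J,I)$ holds and $\operatorname{int}J\ne\emptyset$. We have $q\circ\gamma\ge1$ on $J$. If the linear-fractional map $(A/q)\circ\gamma$ is constant on $J$, then $I=J$. Otherwise it equals $\gamma'\circ\theta$ on $J$, where $\gamma'$ is a line and $\theta:J\to\mathbb R$ is continuous and injective. The trace $(J',I')$ of $C$ on $\gamma'$ satisfies
$$\theta(\operatorname{int}J)\subset\operatorname{int}J',\qquad I=\theta^{-1}(I').$$
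If $J=\mathbb R$, then $q\circ\gamma$ is constant, so $\theta$ is an affine bijection of $\mathbb R$. In every case $P_k(J',I')$ holds, and therefore $\operatorname{int}J\subset I$.

*Composition.* Let $H\ne\emptyset$ be descending, with $H,f\in\mathcal C_k$, and put $G=H[f]$. For $0<\lambda<1$, any real $t\le f((1-\lambda)x+\lambda y)$ can be written as $(1-\lambda)t_1+\lambda t_2$ with real $t_1\le f(x)$ and $t_2\le f(y)$. Hence $G$ is convex, which settles $k=9$. Let $k\le8$.

Suppose first that $(0_n,1)\in O^+(\operatorname{cl}H)$. On each vertical line meeting $H$, the trace of $H$ satisfies $P_8$, so the line lies in $H$. Then $G=\{x\mid(x,0)\in H\}\in\mathcal C_k$.

In the remaining case, $\operatorname{cl}H=\{(x,t)\mid t\le\chi(x)\}$ for an upper semicontinuous concave function $\chi:\mathbb R^n\to\mathbb R\cup\{-\infty\}$. We then have
$$G=\{x\in\operatorname{dom}f\mid(x,f(x))\in H\},\qquad\operatorname{cl}G\subset\{\bar f\le\chi\}.$$
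For $k=1$, the set $G=\{f\le\chi\}$ is closed. For $k\ge2$, let $(J,I)$ be the trace of $G$ on a line $\gamma$, and assume $P_k(J,I)$. The convex function $\psi=\bar f\circ\gamma$ and the concave function $\kappa=\chi\circ\gamma$ are finite on $J$ and satisfy $\psi\le\kappa$ there.

Let $k\in\{2,3,5\}$ and $r\in\operatorname{int}J$. By Proposition 3.2(*i*) and the monotonicity of $P_k$, we have $f\circ\gamma=\psi$ on $I\cup\operatorname{int}J$. So we must prove that $(\gamma(r),\psi(r))\in H$. Take an affine minorant $a$ of $\psi$ with $a(r)=\psi(r)$, which exists because $r$ is interior to $\operatorname{dom}\psi$. As $H$ is descending, its trace $(J',I')$ on the line $(\gamma,a)$ satisfies $J\subset J'$ and $I\subset I'$. Thus $P_k(J',I')$ holds, and $r\in\operatorname{int}J'\subset I'$, as required.

Let $k\in\{6,7,8\}$, so that $J=\mathbb R$. The non-negative concave function $\kappa-\psi$ is constant on $\mathbb R$, so $\kappa$ is affine. The trace of $\operatorname{epi}f$ on the line $(\gamma,\kappa)$ is $(\mathbb R,I')$ with $I'\supset I$, and hence $I'=\mathbb R$. The convex function $f\circ\gamma-\kappa$ is then non-positive on $\mathbb R$, and therefore constant. Thus $(\gamma,f\circ\gamma)$ is a line in $\operatorname{cl}H$, on which the trace of $H$ is $(\mathbb R,I)$. It follows that $I=\mathbb R$.

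The case $k=4$ follows from the cases $k=5$ and $k=6$. □

## 4. Classes closed under composition

We first show that a stable class which is not contained in one of our classes contains a corresponding set $S_k$. We then show that, once composition is allowed, $S_k$ generates the whole of $\mathcal C_k$ in every dimension.

**Lemma 4.1.** *Let $\mathcal C$ be stable, and let $(j,k)$ be one of the pairs*
$$(1,2),\ (2,3),\ (3,4),\ (5,6),\ (6,5),\ (7,8),\ (8,9).$$
*If $\mathcal C\not\subset\mathcal C_j$, then $S_k\in\mathcal C$.*

**Proof.** The case $j=1$ is contained in Theorem 2.5. For $j\ge2$, some member of $\mathcal C$ has a trace $(J,I)$ satisfying $P_j$ with $\operatorname{int}J\not\subset I$. Both properties persist when $I$ is replaced by $\operatorname{cl}I$. By Lemma 2.4, we may thus assume that $I$ is closed and $S(J,I)\in\mathcal C$. Condition (S2) allows us to apply any affine bijection of $\mathbb R$ to the pair $(J,I)$. So we may also assume that $\max I=0$ and $[0,1]\subset J$, and we remain free to enlarge the pair by a dilation.

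If $j=2$, then $S_3=S(J,I)\cap(\mathbb R\times[0,1])$.

If $j=3$, then $J$ contains negative numbers, and we may assume that $[-1,1]\subset J$. Then $S_4=S(J,I)\cap S(-J,-I)\cap(\mathbb R\times[-1,1])$.

If $j=5$, we may assume that $[-1,0]\subset I$. Then $S_6=S(J,I)\cap(\mathbb R\times[-1,1])$.

If $j=6$, then $S_5=S(\mathbb R,I)\cap S(\mathbb R,-I)$.

If $j=7$, we may assume that $[-1,0]\subset I$. Then $S_8=S(\mathbb R,I)\cap S(\mathbb R,-1-I)$.

If $j=8$, then $S_9=S(J,I)$. □

In the next three propositions, $\mathcal C$ is a fully stable class with a non-closed member, so $S_2\in\mathcal C$. We shall use (S3) in the following form. Let $T\in\mathcal C$ be a subset of $]-\infty,0]\times\mathbb R$ with $(-1,0)\in O^+T$, let $g\in\mathcal C$, and let $\ell$ and $q$ be affine functions. Then
$$T[g,\ell,q]:=\{y\in\operatorname{dom}g\mid q(y)\ge1,\ (g(y),\ell(y))/q(y)\in T\}\in\mathcal C. \tag{4}$$
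Indeed, this set is $H[g]$ for the descending set $H=\{(y,t)\mid q(y)\ge1,\ (t,\ell(y))/q(y)\in T\}$. In particular, $\{g<0\}=S_2[g,0,1]\in\mathcal C$.

The three proofs share the following setting. We are given a non-empty convex set $C$, and we put
$$K=\operatorname{cl}C,\qquad L=\operatorname{lin}K.$$
By (S1), in order to prove that $C\in\mathcal C$ it suffices to find, for each $x\in K\setminus C$, a member of $\mathcal C$ containing $C$ but not $x$. We say that such a set *excludes* $x$.

**Proposition 4.2.** *Let $k\in\{2,3,4,5\}$. A fully stable class $\mathcal C$ containing $S_k$ contains $\mathcal C_k$.*

**Proof.** Let $C\in\mathcal C_k$ and $x\in K\setminus C$. Let $F$ be the face of $K$ with $x\in\operatorname{rint}F$, and take $g$ as in Lemma 1.3. Then $g\in\mathcal C$, $g=0$ on $F$, and $g<0$ on $K\setminus F$. If $C\cap F=\emptyset$, the set $\{g<0\}$ excludes $x$. So assume that $C\cap F\ne\emptyset$.

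For $y\in C\cap F$, consider the trace $(J,I)$ of $C$ on the line through $x$ and $y$. Since $x\in\operatorname{rint}F$, the parameter of $x$ lies in $(\operatorname{int}J)\setminus I$. Hence
$$P_k\text{ fails on the line through }x\text{ and any }y\in C\cap F. \tag{5}$$
This is impossible for $k=2$, so that case is complete.

Let $k\in\{4,5\}$. If $x\in\operatorname{aff}(C\cap F)$, the line through $x$ and a point of $\operatorname{rint}(C\cap F)$ meets $C$ in more than one point, contrary to (5). So there is an affine function $\ell$ which vanishes on $C\cap F$ but not at $x$. For $k=5$, the set $S_5[g,\ell,1]$ excludes $x$. For $k=4$, the non-empty set $C\cap F$ is invariant under $L$, and hence so is $\ell$. By Lemma 1.2, we can rescale $\ell$ so that $|\ell|\le q$ on $K$, where $q$ is affine and $q\ge1$ on $K$. Then $S_4[g,\ell,q]$ excludes $x$.

Let $k=3$. By (5), the convex set $C\cap F$ does not meet $\operatorname{rint}F$. By [12, Theorem 11.6], it lies in a non-trivial supporting hyperplane of $F$. So there is an affine $\ell$ with $\ell\ge0$ on $F$, $\ell=0$ on $C\cap F$ and $\ell(x)>0$. We rescale $\ell$ to be $1$-Lipschitz, which gives
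$$\ell\ge-\operatorname{dist}(\cdot,F)\ge g\quad\text{on }K. \tag{6}$$
Consider $T=\{(t,r)\mid t<0,\ r\ge t\}\cup\{(0,0)\}$. This set belongs to $\mathcal C$, since $T=(A/p)^{-1}(S_3)$ for $A(t,r)=(t,r-t)$ and $p(t,r)=1+r-t$. By (6), the set $T[g,\ell,1]$ excludes $x$. □

In the larger classes one face no longer suffices, and we have to iterate the composition rule.

**Proposition 4.3.** *Let $k\in\{6,8,9\}$. A fully stable class $\mathcal C$ containing $S_k$ contains $\mathcal C_k$.*

**Proof.** Write $S_k=S(J,I)$, and define
$$h(t,r)=\begin{cases}-1&\text{if }t<0,\ r\in J,\\ \max\{r,-1\}&\text{if }t=0,\ r\in I,\\ +\infty&\text{otherwise.}\end{cases}$$
This function is non-decreasing in $t$. Let $w\ge-1$. If $r\in J$, then $(r-w)/(w+3)\in J$. If $r\in I$, then $(r-w)/(w+3)\in I$ exactly when $r\le w$. Therefore
$$\operatorname{epi}h=\Big\{(t,r,w)\ \Big|\ w\ge-1,\ (t,r)\in S_k,\ \frac{(t,r-w)}{w+3}\in S_k\Big\},$$
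and so $h\in\mathcal C$.

Let $C\in\mathcal C_k$ and $x\in K\setminus C$. Take $\ell_1,\dots,\ell_m$ as in Proposition 1.1, and put
$$C_i=\{y\in C\mid\ell_j(y)=0\text{ for all }j<i\}.$$
Then $\ell_i\le0$ on $C_i$. We claim that the $\ell_i$ and an affine function $q$, with $q\ge1$ on $K$, can be chosen so that
$$(\ell_i/q)(C)\subset J\quad\text{and}\quad(\ell_i/q)(C_i)\subset I,\qquad i=1,\dots,m. \tag{7}$$

For $k=9$, take $q\equiv1$. In the other two cases, take $q$ from Lemma 1.2.

For $k=6$ we have $C+L=C$. By applying Proposition 1.1 in $L^\perp$, we can choose the $\ell_i$ invariant under $L$. Then each $\ell_i/q$ is bounded on $K$, and multiplying $\ell_i$ by a small positive number gives (7).

For $k=8$ it suffices, in the same way, to show that $\ell_i/q$ is bounded on $C_i$ whenever $C_i\ne\emptyset$. Let $M=L\cap O^+(\operatorname{cl}C_i)$, and take $d\in M\setminus\{0_n\}$ and $y\in\operatorname{rint}C_i$. By [12, Corollary 8.3.1], the halfline from $y$ in the direction $d$ lies in $C_i$. The line $y+\mathbb Rd$ lies in $K$, so it lies in $C$ because $C\in\mathcal C_8$. It then lies in $C_i$, since the $\ell_j$ with $j<i$ vanish on it. Hence $-d\in M$. Moreover, $\ell_i$ is non-positive on this line, and therefore constant on it. Thus $M$ is a subspace under which $\ell_i$ is invariant, and Lemma 1.2(*ii*) applies to $D=\operatorname{cl}C_i$. This proves the claim.

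Define functions on $\mathbb R^m$ by
$$f_0\equiv0,\qquad f_i(z)=h(f_{i-1}(z),z_i),\quad i=1,\dots,m.$$
They belong to $\mathcal C$ by (F3) and (F5), and $f_m(0_m)=0$. Put $A=(\ell_1,\dots,\ell_m)$. Let $y\in C$ and $z=A(y)/q(y)$, and let $z_i<0$ be the first non-zero coordinate of $z$. Then $y\in C_i$, and (7) gives
$$f_{i-1}(z)=0,\qquad f_i(z)=\max\{z_i,-1\}<0,\qquad f_j(z)=-1\quad\text{for }j>i.$$
Hence $(A/q)^{-1}(\{f_m<0\})$ excludes $x$. □

**Proposition 4.4.** *A fully stable class $\mathcal C$ containing $S_5$ and $S_6$ contains $\mathcal C_7$.*

**Proof.** By Proposition 4.3, $\mathcal C_6\subset\mathcal C$. Let $C\in\mathcal C_7$ and $x\in K\setminus C$. The convex set $B=C+L$ has closure $K$, so $B\in\mathcal C_6$. If $x\notin B$, then $B$ excludes $x$.

Otherwise, let $G$ be the face of $B$ with $x\in\operatorname{rint}G$. Define $g$ to be $0$ on $G$, $-1$ on $B\setminus G$, and $+\infty$ outside $B$. This function is convex because $G$ is a face, and it is invariant under $L$. Every line in $\operatorname{cl}(\operatorname{epi}g)\subset K\times[-1,+\infty[$ has its direction in $L\times\{0\}$. Therefore $g\in\mathcal C_6\subset\mathcal C$.

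Since $G=(C\cap G)+L$, by [12, Corollary 6.6.2] we can write $x=y+d$ with $y\in\operatorname{rint}(C\cap G)$ and $d\in L$. Here $d\ne0_n$, because $x\notin C$. Suppose that $x\in\operatorname{aff}(C\cap G)$. Then the line $y+\mathbb Rd$, which lies in $K$, meets $C$ in more than one point. As $C\in\mathcal C_7$, this gives $x\in C$, a contradiction. So there is an affine $\ell$ which vanishes on $C\cap G$ but not at $x$, and $S_5[g,\ell,1]$ excludes $x$. □

**Theorem 4.5.** *There are exactly nine fully stable classes, namely $\mathcal C_1,\dots,\mathcal C_9$.*

**Proof.** These classes are distinct and fully stable by Proposition 3.1 and Theorem 3.3. Let $\mathcal C$ be any fully stable class. We apply Lemma 4.1 together with Propositions 4.2–4.4.

If $\mathcal C\not\subset\mathcal C_8$, then $S_9\in\mathcal C$, and so $\mathcal C=\mathcal C_9$. If $\mathcal C\subset\mathcal C_8$ but $\mathcal C\not\subset\mathcal C_7$, then $S_8\in\mathcal C$, and so $\mathcal C=\mathcal C_8$.

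Suppose that $\mathcal C\subset\mathcal C_7$. If $\mathcal C$ is contained in neither $\mathcal C_5$ nor $\mathcal C_6$, it contains $S_6$ and $S_5$, and equals $\mathcal C_7$. If it is contained in $\mathcal C_5$ but not in $\mathcal C_6$, it contains $S_5$ and equals $\mathcal C_5$. If it is contained in $\mathcal C_6$ but not in $\mathcal C_5$, it contains $S_6$ and equals $\mathcal C_6$.

In the remaining case, $\mathcal C\subset\mathcal C_5\cap\mathcal C_6=\mathcal C_4$. Let $k\le4$ be the least index with $\mathcal C\subset\mathcal C_k$. If $k=1$, then $\mathcal C=\mathcal C_1$ by (S1). If $k>1$, then $S_k\in\mathcal C$, and so $\mathcal C=\mathcal C_k$. □

**Corollary 4.6.** *Let $\mathcal C$ be a fully stable class.*

(*i*) *A convex function $f$ on $\mathbb R^n$ belongs to $\mathcal C$ if and only if $f\circ A\in\mathcal C$ for every affine map $A:\mathbb R^2\to\mathbb R^n$.*

(*ii*) *The functions of one variable in $\mathcal C$ are the lsc convex ones (for $\mathcal C_1$), the evenly convex ones (for $\mathcal C_2,\dots,\mathcal C_5$), or all the convex ones (for $\mathcal C_6,\dots,\mathcal C_9$).*

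(*iii*) *If $\mathcal C$ is closed under partial minimization of non-negative functions, then it contains every convex function.*

**Proof.** (*i*) Necessity is (F3). For sufficiency we may assume that $f$ is proper. Given a line in $\mathbb R^n\times\mathbb R$, choose $A$ so that its image contains the projection of the line and a point of $\operatorname{rint}(\operatorname{dom}f)$. The image of $A\times\mathrm{id}$ then contains the line and meets $\operatorname{rint}(\operatorname{epi}f)$. By [12, Theorem 6.7], the trace of $\operatorname{epi}f$ on this line is also a trace of $\operatorname{epi}(f\circ A)$. Each of the nine classes is defined by a condition on traces, so the assertion follows.

(*ii*) We have $\mathcal E\subset\mathcal C_2$ by Theorem 2.5. A proper function in $\mathcal C_5$ is lsc on its domain. Every interval is evenly convex, so in one variable such a function is evenly convex by [13, Theorem 2.9]. By Proposition 3.2(*ii*), every convex function of one variable belongs to $\mathcal C_6$.

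(*iii*) The set $Z=\{(t,r,w)\mid t\le0,\ w\ge0,\ r\le\sqrt{-tw}\}$ is closed and convex, and $\inf_w\delta_Z(\cdot,\cdot,w)=\delta_{S_9}$. □

**Example 4.7.** Three examples in [13] generate three different fully stable classes.

- The function equal to $x^2$ on $]-1,+\infty[$ and to $+\infty$ elsewhere [13, Example 2.2] is evenly convex but not lsc, so it generates $\mathcal C_2$. In particular, $\mathcal C_2$ is the least fully stable class containing $\mathcal E$.
- The domain in [13, Example 2.4] is $\{x\in\mathbb R^2\mid0<x_2\le x_1\le1\}\cup\{0_2\}$. It has the trace $([0,1],\{0\})$ on the first axis, and its traces on all other lines satisfy $\operatorname{int}J\subset I$. Its indicator therefore generates $\mathcal C_3$.
- The function equal to $x^2$ on $[-1,1[$, to $3$ at $1$ and to $+\infty$ elsewhere [13, Example 2.1] lies in $\mathcal C_6\setminus\mathcal C_5$, so it generates $\mathcal C_6$.

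## 5. Stable classes without composition

Without (F5) there is no finite classification, even if closedness under sums is required.

**Theorem 5.1.** *There are exactly $2^{\mathfrak c}$ stable classes $\mathcal C$ with $\mathcal E\subset\mathcal C\subset\mathcal C_2$. Each of them is closed under positive multiples and sums.*

**Proof.** Let $\mathcal C$ be such a class, and let $f,g\in\mathcal C$ be proper, with affine minorants $a$ and $b$, respectively. By Proposition 3.2(*i*), $f$ and $g$ are lsc on their domains. Hence
$$\operatorname{epi}(f+g)=\operatorname{epi}(\bar f+\bar g)\cap\operatorname{epi}(f+b)\cap\operatorname{epi}(g+a).$$
The first set on the right is closed, and the other two are affine preimages of $\operatorname{epi}f$ and $\operatorname{epi}g$. So $f+g\in\mathcal C$. For $\alpha>0$, the set $\operatorname{epi}(\alpha f)$ is also an affine preimage of $\operatorname{epi}f$.

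*Upper bound.* Let $C\in\mathcal C$ and $K=\operatorname{cl}C$. As we saw in the proof of Proposition 4.2, a face of $K$ misses $C$ as soon as one of its relative interior points lies outside $C$. Given $x\in K\setminus C$, choose a face $F$ of maximal dimension among those which contain $x$ and miss $C$, and take $z\in\operatorname{rint}F$. We claim that
$$K\setminus F=\{y\in K\mid(y+z)/2\in C\}.$$
If $y\in F$, then $(y+z)/2$ lies in $F$ and hence outside $C$. If $y\in K\setminus F$, the face having $(y+z)/2$ in its relative interior contains both $y$ and $F$. By maximality it meets $C$, and so $(y+z)/2\in C$.

Thus $K\setminus F$ belongs to $\mathcal C$ and excludes $x$. Consequently, $\mathcal C$ is determined by which sets of the form $K\setminus F$ it contains, where $K$ is closed and convex and $F$ is a face of $K$. There are only $\mathfrak c$ such sets.

*Lower bound.* Put $s_j=2^{-4^j}$, so that $s_{j+1}=s_j^4$. For an infinite set $U\subset\mathbb N$, define
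$$\varphi_U(s)=\sup_{j\in U}\max\{0,\,s_j(s-s_j^2)\},\qquad Q_U=(\operatorname{epi}\varphi_U)\setminus\{0_2\}.$$
The function $\varphi_U$ is convex and non-decreasing, it vanishes exactly on $]-\infty,0]$, and $\varphi_U(s)\le s^{3/2}$ for $s\ge0$. The origin is an extreme point of its epigraph, so $Q_U\in\mathcal C_2$. Testing at $(-1,0)$, at $(0,1)$, and at $(s,\varphi_U(s))$ as $s\downarrow0$, we find that
$$\text{a linear function which is non-negative on }Q_U\text{ has the form }(s,t)\mapsto ct,\ c\ge0. \tag{8}$$
In particular, no linear function is positive on $Q_U$. Hence every evenly convex set containing $Q_U$ contains $0_2$.

We claim that, if $V\setminus U$ is infinite, then every set $(A/q)^{-1}(Q_V)$ containing $Q_U$ also contains $0_2$. Suppose not. By continuity, $q(0_2)\ge1$ and $A(0_2)/q(0_2)\in(\operatorname{cl}Q_V)\setminus Q_V=\{0_2\}$, so $A$ is linear. By (8), $A(s,t)=(\alpha s+\beta t,ct)$ with $c\ge0$. Since $(-1,0)$ is mapped into $Q_V$, we have $\alpha>0$. Applying $A/q$ to the point $(s,\varphi_U(s))$, we obtain $\varepsilon>0$ such that
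$$\varphi_V(\varepsilon s)\le c\,\varphi_U(s)\quad\text{for all small }s>0.$$
For $j\in V\setminus U$, however, $\varphi_V(\varepsilon s_j)\ge s_j^2(\varepsilon-s_j)$, while $\varphi_U(s_j)\le s_{j+1}s_j=s_j^5$. This is a contradiction for large $j$, and the claim is proved.

Now fix a family $\mathcal A$ of $\mathfrak c$ infinite subsets of $\mathbb N$ with pairwise finite intersections. For $\mathcal B\subset\mathcal A$, let $\mathcal C_{\mathcal B}$ consist of all intersections of evenly convex sets and sets of the form $(A/q)^{-1}(Q_V)$ with $V\in\mathcal B$. This class satisfies (S1). It also satisfies (S2), because
$$(A/q)^{-1}\big((A'/q')^{-1}(Q_V)\big)=\{1\le q\le q''\}\cap(A''/q'')^{-1}(Q_V),$$
where $A''=q\cdot A'(A/q)$ and $q''=q\cdot q'(A/q)$ are affine. By Theorem 3.3, $\mathcal E\subset\mathcal C_{\mathcal B}\subset\mathcal C_2$. For $U\in\mathcal A$, the two preceding paragraphs show that $Q_U\in\mathcal C_{\mathcal B}$ if and only if $U\in\mathcal B$. The $2^{\mathfrak c}$ classes $\mathcal C_{\mathcal B}$ are therefore distinct. □
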